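# Symmetry reduction of copositive hierarchies via orbits of sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copositive programs are commonly approximated by hierarchies of semidefinite programs. When the $n\times n$ data are invariant under a permutation group $G$, the reduction of Dobre and Vera describes level $r$ with one equation per orbit of monomials of degree $r+2$. For a fixed group this number grows like $r^{n-1}$. For $n\ge r+2$ it is superpolynomial in $r$, whatever the group.

We show that orbits of monomials can be traded for orbits of sets. For every $G$ we construct a cone of copositive matrices that contains all invariant matrices of level $r$. It needs at most $(r+2)^{2(d-2)}$ equations per orbit of sets of size at most $r+2$, where $d$ is the dimension of the space of invariant symmetric matrices. For a fixed group, the number of equations and the total order of the semidefinite constraints are $O(r^{\rho})$, where $\rho\le d-2$, and also $\rho\le n-2$ if $G$ is nontrivial. For products of symmetric groups permuting the rows of arrays with a bounded total number of columns, both are bounded by a polynomial in $r$ that does not depend on $n$.

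## 1 Introduction

Many hard problems, among them the stable set problem and standard quadratic optimization, are linear programs over the copositive cone. Tractable bounds are obtained by replacing this cone with an inner approximation. The usual choices are the hierarchies of Parrilo [16], de Klerk and Pasechnik [12], and Peña, Vera and Zuluaga [17]. High levels cannot always be avoided: for some graphs the last hierarchy needs a level linear in the number of vertices [20].

Symmetry is one of the main tools for making these programs smaller [8]. Dobre and Vera [7] gave a reduction that applies to all three hierarchies, at every level and for every permutation group. It keeps one sum of squares per orbit of monomial multipliers, and one equation per orbit of monomials of degree $r+2$. Block diagonalization or the regular $*$-representation [13] can then shrink the semidefinite constraints, but neither changes the number of equations.

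For symmetric groups and some other reflection groups, the reduced programs of a fixed degree stop growing when the number of variables is large [6, 18]. Their size remains superpolynomial in the degree. The degree principle [19] and its multisymmetric extension [9] give another approach, used for semidefinite relaxations in [18]. They lead to subproblems of bounded dimension, whose number grows with $n$. Symmetry has also been combined with term sparsity [3], giving bounds at most as strong as the dense ones.

The closest precedent for our work is due to Gvozdenović and Laurent [10]. They showed that, for the stability number, the copositive hierarchy is dominated by Lasserre's hierarchy, which is indexed by sets. Their result rests on the 0/1 formulation of that particular problem. We obtain a dominating hierarchy indexed by sets for arbitrary invariant copositive programs.

### 1.1 Our Contribution

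We require the identity that certifies copositivity to hold only on a family of test vectors. These come from stationary points of invariant quadratic forms on the faces of the simplex, and for each support they depend on $d-2$ parameters. The key fact (Lemma 3) is that a form of degree $t$ vanishes on all test vectors as soon as it vanishes on those belonging to supports of size at most $t$.

This gives cones lying between the invariant part of level $r$ and the copositive cone. They have representations that are never larger than those of [7], and whose size is controlled by orbits of sets (Theorem 1). Theorem 2 gives an explicit system that also exploits the stabilizers. For the space of all invariant matrices its coefficients are integers. Table 1 compares the two reductions. By *size* we mean the number of equations plus the total order of the semidefinite constraints.

| | Reduction of [7] | This paper |
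|---|---|---|
| Cone | invariant part of level $r$ | contains it, and is copositive |
| Equations | one per orbit of monomials | at most $(r+2)^{2(d-2)}$ per orbit of sets |
| Size for fixed nontrivial $G$ | $\Omega(r^{n-1})$ | $O(r^\rho)$, $\rho\le\min\{d-2,n-2\}$ |
| Size for row groups of bounded width (Section 4.2), $n\ge r+2$ | $e^{\Omega(\sqrt r)}$ | $r^{O(1)}$, uniformly in $n$ |

Table 1: The two symmetry reductions

Our cones can be strictly larger than those of [7]. We therefore obtain bounds that are at least as good, and do not claim a smaller description of the same cones. The savings appear when monomial orbits far outnumber set orbits, and there may be none at low levels.

Several ingredients are known. Copositivity tests using adjugates of principal submatrices go back to [5]. Sums of squares modulo stationarity conditions are used in [14], and for testing a single matrix for copositivity in [15]. Imposing an identity at sample points of a variety is the method of [4]. The rewriting step in Lemma 3 has a homogeneous counterpart in [1]. To our knowledge, the reduction to small supports for a whole space of matrices, and the resulting size bounds, are new.

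## 2 Preliminaries

### 2.1 Inner approximations of the copositive cone

Let $n\ge2$, let $\mathbb S$ be the space of symmetric $n\times n$ matrices, and let $\mathcal C\subseteq\mathbb S$ be the copositive cone. We write $e$ and $J$ for all-ones vectors and matrices. For $S\subseteq[n]$, $M[S]$ is a principal submatrix, $x[S]$ is a subvector, and $\mu_S(x)=\prod_{i\in S}x_i$. Let $\mathbf H_t$ be the space of forms of degree $t$ in $n$ variables, $\Sigma_{2j}\subseteq\mathbf H_{2j}$ the cone of sums of squares, and $\mathbb N^n_t$ the set of exponents of degree $t$.

Throughout, $r,k\ge0$ are integers and $D=r+2$. Following [7], put

$$
\mathcal F^D_k=\Big\{\sum_{0\le 2j\le\min\{k,D\}}\ \sum_{\beta\in\mathbb N^n_{D-2j}}x^\beta\sigma_\beta:\ \sigma_\beta\in\Sigma_{2j}\Big\},\qquad
\mathbb H^r_k=\{M\in\mathbb S:(e^\top x)^rx^\top Mx\in\mathcal F^D_k\}.
\tag{1}
$$

The cases $k=0$, $k=2$ and $k\ge D$ give the cones of [12], [17] and [16], respectively.

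Let $\mathcal T$ be the family of sets $T\subseteq[n]$ for which $j(T):=(D-|T|)/2$ is a nonnegative integer. Absorbing the square part of $x^\beta$ into $\sigma_\beta$ gives

$$
\mathcal F^D_k\subseteq\mathcal F^D_D=\Big\{\sum_{T\in\mathcal T}\mu_T\sigma_T:\ \sigma_T\in\Sigma_{2j(T)}\Big\}.
\tag{2}
$$

### 2.2 Invariant programs

Let $G$ be a group of $n\times n$ permutation matrices. It acts on vectors, exponents and subsets of $[n]$. We write $G_S$ for the setwise stabilizer of $S$, and

$$
\mathbb S^G=\{M\in\mathbb S:P^\top MP=M\text{ for all }P\in G\},\qquad R_G(f)(x)=\frac1{|G|}\sum_{P\in G}f(Px).
$$

The form $R_G(x^\beta\sigma)$ is unchanged when the same element of $G$ is applied to both factors. This yields the reduction that we set out to improve.

**Proposition 1** (Dobre and Vera [7, Theorems 1 and 2]). *The invariant elements of $\mathcal F^D_k$ are the forms $\sum_\beta R_G(x^\beta\sigma_\beta)$, where $\beta$ runs over orbit representatives of the exponents in (1), and $\sigma_\beta\in\Sigma_{D-|\beta|}$ is invariant under the stabilizer of $\beta$. Hence $\mathbb H^r_k\cap\mathbb S^G$ is represented by these sums of squares and $|\mathrm{Orb}_G(\mathbb N^n_D)|$ linear equations.*

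An orbit has at most $|G|$ elements, and all exponents in an orbit define the same partition of $D$. With $p(D)=e^{\Theta(\sqrt D)}$ denoting the number of partitions [11], we get

$$
|\mathrm{Orb}_G(\mathbb N^n_D)|\ge\frac1{|G|}\binom{D+n-1}{n-1},\qquad\text{and}\qquad|\mathrm{Orb}_G(\mathbb N^n_D)|\ge p(D)\ \text{ if } n\ge D.
\tag{3}
$$

From now on we fix a subspace $\mathcal L\subseteq\mathbb S^G$ containing $I$ and $J$, and put $d=\dim\mathcal L$. The main case is $\mathcal L=\mathbb S^G$, but a given program may allow a smaller space. Consider an invariant program $\max\{b^\top y:C-\sum_iy_iA_i\in\mathcal C\}$ in which the $A_i$ form $\ell$ orbits. By [7, Proposition 2], we may take for $\mathcal L$ the span of $I$, $J$, $C$ and the orbit sums of the $A_i$. Then $d\le\ell+3$.

### 2.3 Test vectors

Choose a basis $I,J,B_1,\dots,B_{d-2}$ of $\mathcal L$. For $\mathcal L=\mathbb S^G$, the $B_i$ can be chosen among the 0/1 matrices of the orbits of unordered pairs. Put

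$$
A(z)=I+\sum_{i=1}^{d-2}z_iB_i,\qquad z\in\mathbb R^{d-2}.
$$

For nonempty $S\subseteq[n]$, let $w_S(z)\in\mathbb R^n$ be equal to $\operatorname{adj}(A(z)[S])\,e$ on $S$ and to zero elsewhere. Its entries are polynomials in $z$ of degree at most $|S|-1$, and $w_S(0)$ is the indicator vector of $S$. Set $w_\emptyset=0$. Since $A(z)$ is invariant,

$$
Pw_S(z)=w_{PS}(z)\qquad(P\in G).
\tag{4}
$$

Thus $G$ preserves the set of *test vectors*

$$
V=\{t\,w_S(z):\ t\in\mathbb R,\ S\subseteq[n],\ z\in\mathbb R^{d-2}\}.
$$

We write $f\equiv g$ when two forms agree on $V$. This relation is preserved by $R_G$ and by multiplication with a form.

**Lemma 2.** *If $M\in\mathcal L$ is not copositive, then $u^\top Mu<0$ for some nonnegative $u\in V$.*

*Proof.* Write $M=aI+bJ+\sum_iy_iB_i$. We may assume $a\neq0$. Indeed, $M+\varepsilon I$ is not copositive for small $\varepsilon>0$, and a vector that works for this matrix works for $M$.

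Let $\lambda<0$ be the minimum of $x^\top Mx$ on the standard simplex, and let $u$ be a minimizer with inclusion-minimal support $S$. Stationarity gives $M[S]u[S]=\lambda e$.

Suppose that $M[S]v=0$ with $v\ne0$. Then $\lambda e^\top v=u[S]^\top M[S]v=0$, so $e^\top v=0$. The quadratic form is constant on the line through $u$ with direction $v$. This line contains a point of the simplex with smaller support, a contradiction. Hence $M[S]$ is nonsingular, and $u[S]$ is a multiple of $\operatorname{adj}(M[S])e$.

By Cramer's rule, the $i$th entry of $\operatorname{adj}(M[S])e$ is the determinant of $M[S]$ with column $i$ replaced by $e$. Subtracting $b$ times this column from the others removes the term $bJ$. Therefore $\operatorname{adj}(M[S])e=a^{|S|-1}w_S(y/a)[S]$, and $u\in V$. □

Define the grid

$$
Z=\Big\{z\in\mathbb N^{d-2}:\ \sum_i z_i\le D(\min\{D,n\}-1)\Big\},\qquad |Z|\le\big(D\min\{D,n\}\big)^{d-2}.
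\tag{5}
$$

For $d=2$ it is a single point. A polynomial of degree at most $D(\min\{D,n\}-1)$ that vanishes on $Z$ is zero. To see this, expand it in the basis $\prod_i\binom{z_i}{\alpha_i}$, $\alpha\in Z$, whose evaluation matrix on $Z$ is unitriangular.

**Lemma 3.** *Let $T\subseteq[n]$ and $g\in\mathbf H_j$, where $1\le|T|+j\le D$. Suppose that $g(w_S(z))=0$ for all $z\in Z$ and all $S\supseteq T$ with $|S|\le|T|+j$. Then $\mu_Tg\equiv0$.*

*Proof.* Put $f=\mu_Tg$ and $t=|T|+j$. We first note that

$$
f(w_S(z))=0\qquad\text{for all }z\in\mathbb R^{d-2}\text{ and }|S|\le t.
\tag{6}
$$

If $T\not\subseteq S$, the factor $\mu_T$ vanishes. Otherwise $g(w_S(z))$ is a polynomial of degree at most $D(\min\{D,n\}-1)$ that vanishes on $Z$.

Fix $z$ so close to $0$ that $A=A(z)$ is positive definite and, for every nonempty $S$, the vector $v_S=w_S(z)/\det A[S]$ is positive on $S$. Put $v_\emptyset=0$ and $X=\{v_S:S\subseteq[n]\}$. Then

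$$
\mu_U(v_S)\ne0\iff U\subseteq S.
\tag{7}
$$

Let $F_s$ be the space of functions on $X$ spanned by the $\mu_U$ with $|U|\le s$. We claim that $x_iF_s\subseteq F_{s+1}$ for all $i$.

If $i\notin U$, then $x_i\mu_U=\mu_{U\cup\{i\}}$. So let $i\in U$. At a point $x=v_S$ with $U\subseteq S$ we have $(Ax)[U]=e$. Solving for $x[U]$ with the inverse of $A[U]$ gives

$$
x_i=a_0+\sum_{l\notin U}a_lx_l,
$$

where the coefficients depend on $A$, $U$ and $i$, but not on $S$. At all other points of $X$ the monomial $\mu_U$ vanishes. Consequently

$$
x_i\mu_U=a_0\mu_U+\sum_{l\notin U}a_l\,\mu_{U\cup\{l\}}\qquad\text{on all of }X,
$$

which proves the claim.

By induction on the degree, $f=\sum_{|U|\le t}c_U\mu_U$ on $X$ for some reals $c_U$. If these are not all zero, take an inclusion-minimal $U$ with $c_U\ne0$. Then (7) gives $f(v_U)=c_U\mu_U(v_U)\ne0$, which contradicts (6) because $f$ is homogeneous.

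Hence $f(w_S(z))=0$ for every $S\subseteq[n]$ and every $z$ near $0$. As $f(w_S(z))$ is a polynomial in $z$, it vanishes for all $z$. □

## 3 Exploiting symmetry on the test vectors

We relax the identity in (1) to an identity on $V$:

$$
\mathbb W^r_k=\{M\in\mathcal L:\ (e^\top x)^rx^\top Mx\equiv F\text{ for some }F\in\mathcal F^D_k\},\qquad\mathbb W^r=\mathbb W^r_D.
$$

The following notation will be used to measure these cones. Let $N$ be the number of $G$-orbits of nonempty subsets of $[n]$ of size at most $D$. Let $\delta_S$ be the number of orbits of $G_S$ on $S$, and put

$$
\delta=\max_{S\subseteq[n]}\delta_S,\qquad\gamma=\min\Big\{|Z|,\binom{D+\delta-1}{\delta-1}\Big\}\le D^{2(d-2)}.
$$

For $T\in\mathcal T$ let

$$
\Omega_T=\{S:\ T\subseteq S\subseteq[n],\ |S|\le|T|+j(T)\},\qquad
\mathcal B_T=\operatorname{span}\{(w_S(z)^\top x)^{j(T)}:\ S\in\Omega_T,\ z\in Z\},
$$

where zeroth powers equal $1$.

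**Theorem 1.** *Let $G$ be any group of permutation matrices, let $\mathcal L\subseteq\mathbb S^G$ be a subspace containing $I$ and $J$, and let $r,k\ge0$.*

*(i) We have $\mathbb H^r_k\cap\mathcal L\subseteq\mathbb W^r_k\subseteq\mathbb W^r\subseteq\mathcal C\cap\mathcal L$ and $\mathbb W^r_k\subseteq\mathbb W^{r+1}_k$.*

*(ii) The cone $\mathbb W^r_k$ is represented by the sums of squares of Proposition 1 and $h$ linear equations, where*

$$
N\le h\le\min\{\gamma N,\ |\mathrm{Orb}_G(\mathbb N^n_D)|\}.
$$

*(iii) The cone $\mathbb W^r$ is represented by $h$ equations and one sum of squares for each orbit representative $T$ of $\mathcal T$. The forms being squared can be taken from the $G_T$-stable subspace $\mathcal B_T\subseteq\mathbf H_{j(T)}$, and $\dim\mathcal B_T\le\gamma|\Omega_T|$.*

*Proof.* (i) The first two inclusions follow from the definitions. Forms in $\mathcal F^D_D$ are nonnegative on $\mathbb R^n_+$. So if $M\in\mathbb W^r$, then $u^\top Mu\ge0$ for all nonnegative $u\in V$, and $M$ is copositive by Lemma 2. Multiplying a certificate by $e^\top x$ gives the last inclusion.

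(ii) Applying $R_G$ to a certificate shows that $F$ can be taken invariant, and hence of the form in Proposition 1. It remains to express $f\equiv0$ for the invariant form $f=(e^\top x)^rx^\top Mx-F$. This takes $h$ equations, where $h$ is the dimension of the space of restrictions to $V$ of invariant forms of degree $D$. In particular $h\le|\mathrm{Orb}_G(\mathbb N^n_D)|$.

Let $\mathcal R$ be a set of orbit representatives of the nonempty sets of size at most $D$. By (4) and Lemma 3 with $T=\emptyset$, an invariant $f\in\mathbf H_D$ satisfies

$$
f\equiv0\iff f(w_S(z))=0\ \text{ for all }S\in\mathcal R,\ z\in Z.
\tag{8}
$$

Each $S$ contributes at most $|Z|$ independent conditions. By (4), the vectors $w_S(z)$ lie in the $\delta_S$-dimensional space of $G_S$-invariant vectors supported on $S$. So $S$ also contributes at most $\binom{D+\delta_S-1}{\delta_S-1}$ independent conditions. This proves $h\le\gamma N$.

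For the lower bound, consider the invariant forms $(e^\top x)^{D-|U|}R_G(\mu_U)$, $U\in\mathcal R$. Evaluate them at the indicator vectors $w_S(0)$, $S\in\mathcal R$. If $\mathcal R$ is ordered by cardinality, the resulting matrix is triangular with nonzero diagonal. Hence $h\ge N$.

(iii) Let $T\in\mathcal T$ and $j=j(T)$. Equip $\mathbf H_j$ with the apolar inner product

$$
\Big\langle\sum_\alpha f_\alpha x^\alpha,\sum_\alpha g_\alpha x^\alpha\Big\rangle=\sum_\alpha\binom j\alpha^{-1}f_\alpha g_\alpha,
$$

for which $\langle g,(u^\top x)^j\rangle=g(u)$. Let $\tilde g$ be the orthogonal projection of $g\in\mathbf H_j$ onto $\mathcal B_T$. Then $g-\tilde g$ vanishes at $w_S(z)$ for all $S\in\Omega_T$ and $z\in Z$. Lemma 3 gives $\mu_T(g-\tilde g)\equiv0$. Multiplying by $g+\tilde g$, we get

$$
\mu_Tg^2\equiv\mu_T\tilde g^2.
\tag{9}
$$

By (2) and averaging, $F$ can be written as $\sum_TR_G(\mu_T\sigma_T)$, with $T$ running over orbit representatives of $\mathcal T$. By (9), each square in $\sigma_T$ can be replaced with the square of an element of $\mathcal B_T$. Conversely, every sum of this kind is an invariant element of $\mathcal F^D_D$. So the $h$ equations from (ii) apply.

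The space $\mathcal B_T$ is $G_T$-stable by (4). Each $S\in\Omega_T$ contributes at most $|Z|$ generators. They are forms of degree $j\le D$ in the $\delta_S$ sums of variables over the orbits of $G_S$ on $S$. Hence they span a space of dimension at most $\gamma$. □

The first inclusion in (i) can be strict. Take $n=2$, $\mathcal L=\operatorname{span}\{I,J\}$ and $M=7I-3J$. Then $V$ consists of the lines spanned by $(1,0)$, $(0,1)$ and $(1,1)$. The form $(e^\top x)^2x^\top Mx$ has a negative coefficient, but it agrees on $V$ with $4x_1^4+4x_2^4$. So $M\in\mathbb W^2_0\setminus\mathbb H^2_0$.

Part (iii) corresponds to what is called outer symmetry reduction in [7]. The bound on the order of each block still depends on $n$, through $|\Omega_T|$. We now use the stabilizers as well, and write the resulting system explicitly.

Let $\mathcal A$ be the set of $G$-orbits of triples $(T,S,S')$ with $T\in\mathcal T$ and $S,S'\in\Omega_T$, and put $\tau=|\mathcal A|$. Such a triple divides the set $S\cup S'$, of size at most $D$, into four parts. Hence $\tau\le4^D(N+1)$. For $a\in\mathcal A$, let $a^*$ be the orbit obtained by exchanging $S$ and $S'$. Define a $Z\times Z$ matrix of forms by

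$$
\Phi_a(x)_{z,z'}=\sum_{(T,S,S')\in a}\mu_T(x)\,(w_S(z)^\top x)^{j(T)}\,(w_{S'}(z')^\top x)^{j(T)}.
\tag{10}
$$

Its entries are $G$-invariant by (4).

For $T\in\mathcal T$, let $\mathcal A_T$ consist of the orbits containing a triple with first entry $T$. For $a\in\mathcal A_T$, let $E_{T,a}$ be the $\Omega_T\times\Omega_T$ matrix with entry $1$ at $(S,S')$ if $(T,S,S')\in a$, and $0$ otherwise. Put

$$
\pi_{abc}=\operatorname{tr}(E_{T,a}^\top E_{T,c}E_{T,b})\in\mathbb N\qquad(a,b,c\in\mathcal A_T).
$$

**Theorem 2.** *A matrix $M\in\mathcal L$ lies in $\mathbb W^r$ if and only if there are matrices $Y_a\in\mathbb R^{Z\times Z}$, $a\in\mathcal A$, with $Y_{a^*}=Y_a^\top$, that satisfy the following conditions.*

*(i) For each $u=w_U(z)$ with $U\in\mathcal R$ and $z\in Z$,*

$$
(e^\top u)^r\,u^\top Mu=\sum_{a\in\mathcal A}\operatorname{tr}\big(\Phi_a(u)^\top Y_a\big).
$$

*(ii) For each orbit representative $T$ of $\mathcal T$, the block matrix*

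$$
\Big(\sum_{c\in\mathcal A_T}\pi_{abc}\,Y_c\Big)_{a,b\in\mathcal A_T}
$$

*is positive semidefinite.*

*This system has $|Z|N$ equations and semidefinite constraints of total order $|Z|\tau$. Its coefficients are integers if the $B_i$ are integer matrices.*

*Proof.* Given matrices $Y_a$ with $Y_{a^*}=Y_a^\top$, define for $T\in\mathcal T$

$$
Q_T=\sum_{a\in\mathcal A_T}E_{T,a}\otimes Y_a,\qquad \xi_T(x)=\big((w_S(z)^\top x)^{j(T)}\big)_{S\in\Omega_T,\,z\in Z}.
$$

Each $Q_T$ is symmetric, and

$$
\sum_{T\in\mathcal T}\mu_T\,\xi_T^\top Q_T\,\xi_T=\sum_{a\in\mathcal A}\operatorname{tr}\big(\Phi_a(x)^\top Y_a\big).
\tag{11}
$$

We first show that (ii) holds exactly when all $Q_T$ are positive semidefinite. This is the regular $*$-representation argument of [13], without normalization. The matrices $Q_T$ belonging to one orbit differ only by a relabeling, so we may fix a representative $T$. For vectors $y_a\in\mathbb R^Z$, the matrix $X=\sum_aE_{T,a}\otimes y_a$ satisfies

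$$
\operatorname{tr}(X^\top Q_TX)=\sum_{a,b,c}\pi_{abc}\,y_a^\top Y_c\,y_b.
\tag{12}
$$

So $Q_T\succeq0$ implies (ii) for this $T$.

Suppose instead that $Q_T$ has a negative eigenvalue, and let $\Pi$ be the orthogonal projector onto its eigenspace. The $E_{T,a}$ span the algebra of matrices commuting with the action of $G_T$ on $\Omega_T$. Since $\Pi$ is a polynomial in $Q_T$, it has the form $\sum_aE_{T,a}\otimes\Pi_a$. For $z\in Z$, let $X_z$ be the matrix $X$ obtained by taking for $y_a$ column $z$ of $\Pi_a$. Then

$$
\sum_{z\in Z}\operatorname{tr}(X_z^\top Q_TX_z)=\operatorname{tr}(\Pi Q_T\Pi)<0,
$$

and (ii) fails by (12).

Now assume (i) and (ii). The form (11) is then an invariant element of $\mathcal F^D_D$. By (i) and (8), it agrees with $(e^\top x)^rx^\top Mx$ on $V$. Hence $M\in\mathbb W^r$.

Conversely, let $M\in\mathbb W^r$. By (2) and (9), there are matrices $Q'_T\succeq0$, $T\in\mathcal T$, such that

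$$
(e^\top x)^rx^\top Mx\equiv F:=\sum_{T\in\mathcal T}\mu_T\,\xi_T^\top Q'_T\,\xi_T.
$$

For $(T,S,S')\in a$ put

$$
(Y_a)_{z,z'}=\frac1{|G|}\sum_{P\in G}(Q'_{PT})_{(PS,z),(PS',z')}.
$$

This does not depend on the triple chosen, and $Y_{a^*}=Y_a^\top$. The associated $Q_T$ are averages of positive semidefinite matrices, so (ii) holds. By (4), the form (11) equals $R_G(F)$. As $M$ is invariant, $R_G(F)\equiv(e^\top x)^rx^\top Mx$, which gives (i). □

The system in Theorem 2 requires only orbit counts and adjugates of matrices of order at most $D$. It may contain redundant equations and variables, which Theorem 1 avoids.

## 4 Size computations

The cone $\mathbb W^r$ contains $\mathbb H^r_k\cap\mathcal L$ for every $k$, and the lower bounds (3) do not depend on $k$. The comparisons below therefore apply to all three hierarchies. They are analytical, and we report no numerical experiments.

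### 4.1 A fixed group

By (3), for a fixed group Proposition 1 reduces the number of equations by at most a constant factor. Theorem 1 reduces the exponent.

**Corollary 4.** *Fix $G$ and $\mathcal L$, and let $\rho=\min\{d-2,\delta-1\}$. As $r\to\infty$, the cone $\mathbb W^r$ has a representation of size $O(r^\rho)$. If $G$ is nontrivial, then $\rho\le n-2$.*

*Proof.* By (5), $\gamma=O(r^\rho)$. Also $N\le2^n$ and $\sum_T|\Omega_T|\le3^n$. Theorem 1(iii), with one Gram matrix for each sum of squares, gives the first claim. If $G$ is nontrivial, then $\delta_{[n]}\le n-1$. For every proper subset $S$ we have $\delta_S\le|S|\le n-1$. □

Table 2 lists three automorphism groups of distance-transitive graphs, with $\mathcal L=\mathbb S^G$. For such a graph, $d$ is the diameter plus one.

| Graph | $n$ | $d$ | Equations in [7] | Size of $\mathbb W^r$ |
|---|---|---|---|---|
| Pentagon | $5$ | $3$ | $\Theta(r^4)$ | $O(r)$ |
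| Icosahedron | $12$ | $4$ | $\Theta(r^{11})$ | $O(r^2)$ |
| $q$-cube, $q$ fixed | $2^q$ | $q+1$ | $\Theta(r^{2^q-1})$ | $O(r^{q-1})$ |

Table 2: Growth with the level for a fixed group

The number of scalar unknowns is $O(r^{2\rho})$. The hidden constants involve the number of orbits of subsets and can be very large. For the pentagon they are small: four of its seven orbits of nonempty sets have $\delta_S=1$, and three have $\delta_S=2$. The proof of Theorem 1(ii) then gives $h\le3D+7$. For $D=20$ this is $67$, against $1096$ orbits of monomials.

#### 4.1.1 Sharpness of the exponent

Neither term in the definition of $\rho$ can be lowered in general by choosing other test vectors.

**Proposition 5.** *Let $X\subseteq\mathbb R^n_+$ be such that every $M\in\mathcal L$ whose quadratic form is nonnegative on $X$ is copositive. Let $\kappa$ be the dimension of $K=\{Me:M\in\mathcal L\}$. Then the restrictions to $X$ of the invariant forms of degree $D$ span a space of dimension at least $\binom{D+\kappa-1}{\kappa-1}$.*

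*Proof.* For $z$ near $0$, the matrix $A(z)$ is positive definite and $v=A(z)^{-1}e$ is positive. By the Cauchy–Schwarz inequality, $M=A(z)-J/(e^\top v)\in\mathcal L$ is positive semidefinite with kernel $\mathbb Rv$.

For every $\varepsilon>0$, the matrix $M-\varepsilon I$ is not copositive. So $X$ contains a vector $x$ with $x^\top Mx<\varepsilon\|x\|^2$. By compactness, $v/\|v\|$ is a limit of normalized vectors of $X$. Hence a form that vanishes on $X$ vanishes at $\psi(t,z)=tA(z)^{-1}e$ for all $(t,z)$ near $(1,0)$.

Let $\Pi$ be the orthogonal projector onto $K$. The partial derivatives of $\Pi\psi$ at $(1,0)$ are $e,-B_1e,\dots,-B_{d-2}e$, and they span $K$. So $\Pi\psi$ maps each neighborhood of $(1,0)$ onto a set with nonempty interior in $K$. Thus, if $f$ is a nonzero form of degree $D$ on $K$, the form $f(\Pi x)$ does not vanish on $X$. It is invariant because $G$ fixes $K$ pointwise. □

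If $e,B_1e,\dots,B_{d-2}e$ are linearly independent, then $\kappa-1=d-2$. If $G$ is the product of the symmetric groups on the parts of a partition of $[n]$ and $\mathcal L=\mathbb S^G$, then $\kappa$ and $\delta$ both equal the number of parts. In both cases, every valid choice of test vectors needs $\Omega(r^\rho)$ equations.

### 4.2 Groups permuting rows

Suppose that $[n]$ is a disjoint union of arrays $[n_i]\times[m_i]$, $i=1,\dots,s$. Let $G$ consist of all permutations obtained by permuting the rows of each array independently. We call $G$ a *row group of width* $m=m_1+\dots+m_s$. Fixed points are arrays with one row.

**Corollary 6.** *Let $G$ be a row group of width $m$. Then $\mathbb W^r$ has a representation of size at most*

$$
2(r+3)^{2m(m+1)+8^m},
$$

*whatever the numbers of rows. If $m$ is fixed and the $B_i$ are 0/1 matrices, given by their values on orbits of pairs, this representation can be written down in time polynomial in $r$ and $\log n$.*

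*Proof.* An entry of an invariant matrix depends only on the columns of its two indices and on whether they share a row. So $d\le m(m+1)$ and $|Z|\le D^{2m(m+1)}$.

Consider a $q$-tuple of sets, each of size at most $D$. Every row of array $i$ has a membership pattern in $\{0,1\}^{q\times m_i}$. The orbit of the tuple is determined by the number of rows with each nonzero pattern, and these numbers are at most $D$. Since $\sum_i(2^{qm_i}-1)\le2^{qm}$, there are at most $(D+1)^{2^{qm}}$ orbits. Taking $q=1$ and $q=3$ bounds $N$ and $\tau$. Theorem 2 now gives the size.

For $q\le4$, the orbits can be listed through these pattern counts. Each has a representative that meets at most $4D$ rows. Its cardinality is a product of multinomial coefficients with $O(D\log n)$ bits, computable in polynomial time.

Fix $U\in\mathcal R$ and the grid points involved. At $x=w_U(z'')$, a summand of (10) depends only on the orbit $\mathcal O$ of $(U,T,S,S')$. The number of summands belonging to $\mathcal O$ is $|\mathcal O|$ divided by the size of the orbit of $U$. Each summand is computed in polynomial time from adjugates of order at most $D$, with entries at most $D^2$.

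Similarly, $\pi_{abc}$ counts the triples $(S,S',S'')$ with $(T,S,S'')\in a$, $(T,S,S')\in c$ and $(T,S',S'')\in b$. It is obtained in the same way from orbits of quadruples. □

If $G'$ is any group containing a row group $G$, the corollary applies with $\mathcal L=\mathbb S^{G'}$. By (3), Proposition 1 needs $e^{\Omega(\sqrt r)}$ equations when $n\ge r+2$, even if it uses all of $G'$.

#### 4.2.1 A family of graphs

Let $\Gamma_q$ be obtained from $K_{q+1,q+1}$ by subdividing $q$ edges of a perfect matching. These are the test graphs of [7, Section 4.2.2]. They have $3q+2$ vertices and stability number $q+1$. Baek and Vargas [2] proved that Parrilo's hierarchy gives the stability number $\alpha$ of any graph at level $\alpha-1$. We therefore consider the level $r=q$.

For $q\ge2$, the group $\operatorname{Aut}(\Gamma_q)$ contains, with index two, a row group of width $5$. The rows are the $q$ subdivided edges, with three vertices each, and the two remaining vertices are fixed. By Corollary 6, the cone $\mathbb W^q$ for all $\operatorname{Aut}(\Gamma_q)$-invariant matrices has size polynomial in $q$.

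To estimate the number of equations in Proposition 1, let $t=\lfloor(D/3)^{1/4}\rfloor$ with $D=q+2$. Use the elements of any subset of $[t]^3$ as the exponent vectors of distinct rows. This takes at most $t^3\le q$ rows and degree at most $3t^4\le D$. Put the remaining degree on one of the two fixed vertices. Distinct subsets give distinct orbits under the row group, so there are at least $2^{t^3-1}$ orbits under $\operatorname{Aut}(\Gamma_q)$.

Thus the reduction of [7] has $\exp(\Omega(q^{3/4}))$ equations at this level, while $\mathbb W^q$ has polynomial size and contains every invariant matrix that it certifies.

## References

[1] A. Abedelfatah. On the Eisenbud–Green–Harris conjecture. *Proceedings of the American Mathematical Society*, **143**:105–115, 2015.

[2] J. Baek and L.F. Vargas. Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010, 2026.

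[3] D. Brosch and J. Schmucker. Symmetric term sparsity. arXiv:2612.15291, 2026.

[4] D. Cifuentes and P.A. Parrilo. Sampling algebraic varieties for sum of squares programs. *SIAM Journal on Optimization*, **27**:2381–2404, 2017.

[5] R.W. Cottle, G.J. Habetler and C.E. Lemke. On classes of copositive matrices. *Linear Algebra and its Applications*, **3**:295–310, 1970.

[6] S. Debus and C. Riener. Reflection groups and cones of sums of squares. *Journal of Symbolic Computation*, **119**:112–144, 2023.

[7] C. Dobre and J. Vera. Exploiting symmetry in copositive programs via semidefinite hierarchies. *Mathematical Programming*, **151**:659–680, 2015.

[8] K. Gatermann and P.A. Parrilo. Symmetry groups, semidefinite programs, and sums of squares. *Journal of Pure and Applied Algebra*, **192**:95–128, 2004.

[9] P. Görlach, C. Riener and T. Weißer. Deciding positivity of multisymmetric polynomials. *Journal of Symbolic Computation*, **74**:603–616, 2016.

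[10] N. Gvozdenović and M. Laurent. Semidefinite bounds for the stability number of a graph via sums of squares of polynomials. *Mathematical Programming*, **110**:145–173, 2007.

[11] G.H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society*, **17**:75–115, 1918.

[12] E. de Klerk and D.V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, **12**:875–892, 2002.

[13] E. de Klerk, D.V. Pasechnik and A. Schrijver. Reduction of symmetric semidefinite programs using the regular $*$-representation. *Mathematical Programming*, **109**:613–624, 2007.

[14] J. Nie, J. Demmel and B. Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal. *Mathematical Programming*, **106**:587–606, 2006.

[15] J. Nie, Z. Yang and X. Zhang. A complete semidefinite algorithm for detecting copositive matrices and tensors. *SIAM Journal on Optimization*, **28**:2902–2921, 2018.

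[16] P.A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization.* PhD thesis, California Institute of Technology, 2000.

[17] J. Peña, J.C. Vera and L.F. Zuluaga. Computing the stability number of a graph via linear and semidefinite programming. *SIAM Journal on Optimization*, **18**:87–105, 2007.

[18] C. Riener, T. Theobald, L. Jansson Andrén and J.B. Lasserre. Exploiting symmetries in SDP-relaxations for polynomial optimization. *Mathematics of Operations Research*, **38**:122–141, 2013.

[19] V. Timofte. On the positivity of symmetric polynomial functions. Part I: General results. *Journal of Mathematical Analysis and Applications*, **284**:174–190, 2003.

[20] L.F. Vargas, J.C. Vera and P.J.C. Dickinson. Low degree sum-of-squares bounds for the stability number: a copositive approach. arXiv:2509.04949, 2025.
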